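\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\Lhat}{\widehat{\mathcal L}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Wt}[1]{W^{(#1)}}

\title{\textbf{How Much Leak Does Benign Overfitting Need?\\ A Sharp Threshold for Two-Layer Networks on Noisy Linear Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frei, Chatterji and Bartlett proved that two-layer networks trained by gradient descent overfit benignly on $n$ noisy samples from two clusters with means $\pm\mu\in\mathbb R^p$. Their theorem covers every smooth activation with slope in $[\gamma,1]$, provided that the noise rate $\eta$ and the ratio $\rho=n\|\mu\|^2/p$ are small in terms of $\gamma$. We show that this proviso cannot be removed. For small $\eta$ and $\rho$ with $\eta^2\rho\gtrsim\gamma$, we construct such an activation for which the training loss tends to zero and the network ends up predicting the \emph{opposite} of the clean label, with test error close to $1-\eta$. The noise can be arbitrarily rare and the samples arbitrarily close to orthogonal. The threshold is sharp up to constants: if $\eta^2\rho\lesssim\gamma$, wide networks started at zero overfit benignly on well-separated clusters for every activation in the class. We also construct a single smooth, strictly increasing activation for which their theorem is false whatever its constant.
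\end{abstract}

\section{Introduction}
A standard explanation of benign overfitting in high dimensions is that the training samples are nearly orthogonal. Each sample can then be fitted almost independently of the rest, all samples receive comparable weight, and the correctly labeled majority determines the prediction on fresh data. Frei, Chatterji and Bartlett~\cite{FCB22} made this rigorous for two-layer networks outside the kernel regime. Their theorem asks very little of the activation: it must vanish at zero, be smooth, and have slope between a \emph{leak} $\gamma>0$ and $1$.

The leak enters through the hypotheses. Their proof needs both the noise rate $\eta$ and the ratio $\rho=n\|\mu\|^2/p$, which measures the departure from orthogonality, to be $O(\gamma^4)$. This could easily be taken for an artifact. The explanation above does not mention the activation, and benign overfitting was later proved for the ReLU, which has no leak at all~\cite{XG23}.

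We show that the dependence on $\gamma$ is real, and that the critical relation is
\[
\eta^2\cdot\frac{n\|\mu\|^2}{p}\;\asymp\;\gamma .
\]
Above this threshold there is an activation, a smoothed piecewise linear function with four pieces, for which gradient descent fits every training label and eventually misclassifies nearly every clean test point. The data are isotropic Gaussian clusters on which the linear classifier overfits benignly, and the step size and initialization may be arbitrarily small. Below the threshold no activation can cause a failure, for wide networks started at zero. At any fixed small noise rate, the same holds from random initialization.

The construction places a nearly flat step in the activation. The weak correlation between samples carries the clean ones across the step and holds mislabeled ones back. These must then be fitted through a part of the activation with small slope, which requires coefficients so large that they outweigh the clean majority. Near-orthogonality and a small noise rate therefore do not by themselves limit the influence of noisy samples on a nonlinear model.

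\subsection{Related Work}
Chatterji and Long~\cite{CL21} proved benign overfitting for the maximum margin linear classifier in this data model, by bounding the ratios between the losses of different samples. This loss ratio bound was carried over to networks in~\cite{FCB22}. Hashimoto, Volgushev and Zwiernik~\cite{HVZ25} showed that the linear classifier tolerates random flips at any rate below $1/2$, for both small and large $\rho$.

Later work on networks has widened the range of positive results. Xu and Gu~\cite{XG23} allow non-smooth activations, including the ReLU. Frei, Vardi, Bartlett and Srebro~\cite{FVBS23} show that, on nearly orthogonal data, KKT points of leaky ReLU networks weight all samples equally up to a factor of about $\gamma^{-2}$. Karhadkar et al.~\cite{KGM24} treat the leaky ReLU with the hinge loss when $p\gtrsim n$ and $\eta\lesssim\gamma^2$. Hashimoto~\cite{Has25} treats it with the exponential loss and clean labels. The harmful regimes identified in~\cite{CCBG22,KCCG23,GMSN23,KGM24,Has25} are all caused by a signal that is too weak. To our knowledge, no failure was known in the setting of~\cite{FCB22} with well-separated clusters and a small noise rate, and no lower bound was known on the dependence on $\gamma$.

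The mechanism closest to ours is due to George et al.~\cite{GMSN23}. In their ReLU networks with $\rho\gtrsim1$, updates from clean samples switch off every neuron on the corrupted samples. These are never fitted, and the network generalizes well. We use a similar push, with $\rho$ small, to block only one of the two ways in which a corrupted sample can be fitted. Tracking the coefficients of the samples in each neuron is also a standard device~\cite{CCBG22,GMSN23}. Haas et al.~\cite{HHLS23} design activations for the opposite purpose, to make overfitting benign. Long and Servedio~\cite{LS10} showed that rare label noise can defeat convex loss minimization, using a specially designed low-dimensional distribution.

\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Time is discrete. Over an interval $[t,t']$, the increment of a quantity $X$ is $\Delta X=X(t')-X(t)$, and the \emph{steps} of the interval are those leaving times $t,\dots,t'-1$. In the proofs, $O(\cdot)$ hides constants that do not depend on time but may depend on everything else.

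\subsection{Setting}
We use the model of~\cite{FCB22} with Gaussian clusters. The clean label $\tilde y$ is uniform on $\{\pm1\}$, and $x=\tilde y\mu+z$ with $z\sim\mathsf N(0,I_p)$ independent of $\tilde y$. The observed label $y$ may depend on $(x,\tilde y)$ in any way, subject to $\mathbb P(y\ne\tilde y)\le\eta$. Our examples need only two kinds of noise, both independent of $z$:
\begin{itemize}
\item \emph{one-sided noise}, where a clean label $-1$ is flipped with probability $2\eta$ and $+1$ is never flipped;
\item \emph{symmetric noise}, where every label is flipped with probability $\eta$.
\end{itemize}

An activation $\phi$ is \emph{$\gamma$-leaky and $H$-smooth} if $\phi(0)=0$, $\gamma\le\phi'\le1$, and $\phi'$ is $H$-Lipschitz. Given i.i.d.\ samples $(x_i,y_i)_{i=1}^n$, the network and its training loss are
\[
f(x;W)=\frac1{\sqrt m}\sum_{j=1}^m\sigma_j\phi(\ip{w_j}{x}),\qquad
\Lhat(W)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_if(x_i;W)}\big).
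\]
The signs $\sigma_j\in\{\pm1\}$ are independent, uniform and not trained. The entries of $\Wt0$ are independent $\mathsf N(0,\omega^2)$, and $\Wt{t+1}=\Wt t-\alpha\nabla\Lhat(\Wt t)$. The test error is $\err(W)=\mathbb P(yf(x;W)\le0)$. We set
\[
\rho=\frac{n\|\mu\|^2}{p},\qquad \zeta=\exp\Big(-\frac{\|\mu\|^4}{72p}\Big).
\]
For $\delta\in(0,1/2)$ and a large constant $C$, our assumptions are as follows.
\begin{enumerate}[(A1)]
\item $n\ge C\eta^{-1}\log(1/\delta)$ and $m\ge18\log(2/\delta)$.
\item $\rho\le1/C$.
\item $\|\mu\|^4\ge Cp\log(n/\delta)$.
\item $0<\eta\le1/C$.
\item $0<\alpha\le(C\max\{1,H/\sqrt m\}\,p^2)^{-1}$.
\item $0\le\omega\sqrt{mp}\le\alpha$.
\end{enumerate}
Together, (A2) and (A3) give $p\ge Cn^2\log(n/\delta)$ and $\|\mu\|^2\ge C\log(n/\delta)$. So these assumptions imply all six assumptions of~\cite{FCB22}, with the same $C$. Assumption (A3) says that the clusters are well separated, and it gives $\zeta\le\delta/n$. For fixed $n$ and $\rho$, it holds for all large $p$.

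\section{Main Results}
Theorem~3.1 of~\cite{FCB22} bounds the test error by $\eta+2\exp(-n\|\mu\|^4/(Cp))$ at all large times, when $C$ is large enough \emph{in terms of the activation}. Our main result shows what can happen when $C$ is only a large absolute constant.

\begin{theorem}\label{thm:reversal}
The following holds for every sufficiently large absolute constant $C$. Suppose that $\gamma>0$ and
\[
\eta^2\rho\ \ge\ C\gamma .
\]
There is a $\gamma$-leaky, $1$-smooth activation, depending only on $(\gamma,\eta,\rho)$, such that under (A1)--(A6) and one-sided noise, with probability at least $1-2\delta$,
\[
\lim_{t\to\infty}\Lhat(\Wt t)=0\qquad\text{and}\qquad\liminf_{t\to\infty}\err(\Wt t)\ \ge\ 1-\eta-\zeta .
\]
For odd $m$ the same holds under symmetric noise, with $C$ and the activation allowed to depend on $m$.
\end{theorem}

Taking $\eta=\rho$ shows that the constant in~\cite[Theorem~3.1]{FCB22} must be at least of order $\gamma^{-1/3}$ for some $\gamma$-leaky, $1$-smooth activations. The next result is the converse.

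\begin{theorem}\label{thm:converse}
The following holds for every sufficiently large absolute constant $C$. Let $\phi$ be any $\gamma$-leaky, $H$-smooth activation, and let the label noise be arbitrary. Assume (A1)--(A6), that $m\ge2\gamma^{-2}\log(2/\delta)$, and that either
\[
\text{(a)}\quad\omega=0\ \text{ and }\ \eta^2\rho\le\gamma/C,\qquad\text{or}\qquad\text{(b)}\quad\rho\le\gamma/C .
\]
Then with probability at least $1-3\delta$ we have $\Lhat(\Wt t)\to0$ and $\limsup_{t\to\infty}\err(\Wt t)\le\eta+\zeta$.
\end{theorem}

Theorem~\ref{thm:reversal} allows $\omega=0$ and arbitrarily large width, so part (a) matches it up to absolute constants, jointly in $\gamma$, $\eta$ and $\rho$. Part (b) matches it from random initialization when $\eta$ is a fixed constant. The two theorems also show that more data can hurt. With the activation and the distribution held fixed, increasing $n$ increases $\rho$, and this can move the limiting test error from about $\eta$ to about $1-\eta$.

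Finally, the leak cannot be replaced by strict monotonicity, even if the constant is allowed to depend on the activation.

\begin{corollary}\label{cor:noleak}
There is a single function $\phi$, with $\phi(0)=0$, $0<\phi'\le1$ and $\phi'$ $1$-Lipschitz, that has the following property. For every integer $k\ge5$ there are a problem with one-sided noise satisfying (A1)--(A6) with $C\ge k$ and $\delta=1/k$, and a time $T\ge n^2/\alpha$, such that with probability at least $1-4/k$,
\[
\Lhat(\Wt T)\le\frac1{4n}\qquad\text{and}\qquad\err(\Wt T)\ge1-\frac3k .
\]
\end{corollary}

Here $n^2/\alpha$ exceeds the training time that~\cite{FCB22} prescribe for loss $1/(4n)$. Theorem~\ref{thm:converse} and Corollary~\ref{cor:noleak} are proved in Appendices~\ref{app:converse} and~\ref{app:noleak}.

\section{Proof of Theorem~\ref{thm:reversal}}\label{sec:proof}
We first describe the dynamics for a general $\gamma$-leaky, $H$-smooth activation. We then give the construction and follow its trajectory. Assumptions (A1)--(A6) hold throughout, and the lemmas are proved in Appendix~\ref{app:lemmas}.

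Let $\nu_i=y_i\tilde y_i$. Write $\cC=\{i:\nu_i=1\}$ and $\cN=\{i:\nu_i=-1\}$ for the clean and noisy samples, $\cN_\pm=\{i\in\cN:y_i=\pm1\}$, and $J_\pm=\{j:\sigma_j=\pm1\}$. Call a test point $(x,\tilde y)$ \emph{typical} if for every $k$ we have $\tilde yy_k\ip{x}{x_k}=\nu_kc_k\|\mu\|^2$ with $c_k\in[\frac12,\frac32]$.

\begin{lemma}\label{lem:good}
With probability at least $1-2\delta$, the following events occur.
\begin{enumerate}[E.1]
\item For all $i,k$, we have $y_iy_k\ip{x_i}{x_k}=p\mathbf 1\{i=k\}+\nu_i\nu_kc_{ik}\|\mu\|^2$ with $c_{ik}\in[\frac12,\frac32]$. In particular $\|x_i\|^2\le2p$.
\item Each label has at least $n/3$ clean samples, and $|\cN|\le2\eta n$. Under one-sided noise $|\cN_+|\ge\eta n/4$. Under symmetric noise $|\cN_+|,|\cN_-|\ge\eta n/4$.
\item We have $|J_+|,|J_-|\ge m/3$, and $|\ip{w_j^{(0)}}{x_i}|\le1$ for all $i,j$.
\item Given the training data, a fresh test point is typical with probability at least $1-\zeta$.
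\end{enumerate}
\end{lemma}

Following~\cite{FCB22}, we call this a \emph{good run}, and we assume from now on that it occurs. Fitting the training data is never an obstacle.

\begin{lemma}\label{lem:loss}
We have $\Lhat(\Wt t)=O(1/t)$.
\end{lemma}

A sample $i$ and a neuron $j$ form a \emph{right pair} if $\sigma_j=y_i$, and a \emph{left pair} otherwise. The name gives the direction in which the sample's own gradient moves the preactivation. Put $\Phi_{ij}(v)=\phi(v)$ for right pairs and $\Phi_{ij}(v)=-\phi(-v)$ for left pairs. The signed preactivations, slopes and rescaled margins are
\[
h_{ij}=\sigma_jy_i\ip{w_j}{x_i},\qquad\psi_{ij}=\Phi_{ij}'(h_{ij}),\qquad F_i=\frac{y_if(x_i;W)}{\sqrt m}=\frac1m\sum_j\Phi_{ij}(h_{ij}).
\]
With $\beta=\alpha p/n$, define
\[
\lambda_i=\frac{\beta/\sqrt m}{1+e^{\sqrt mF_i}},\qquad
\tau_i(t)=\sum_{t'<t}\lambda_i(t'),\qquad
u_{ij}(t)=\sum_{t'<t}\lambda_i(t')\psi_{ij}(t'),\qquad
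\bar u_j=\frac1n\sum_iu_{ij}.
\]
Up to scale, $u_{ij}$ is the coefficient of sample $i$ in neuron $j$. We think of $\tau_i$ as the clock of sample $i$. Let $\xi_i=\frac1m\sum_j\psi_{ij}^2$ and, for an interval, let $e_i$ be the sum of $\lambda_i\xi_i$ over its steps. We will compare the margins with the deterministic level
\[
\Lambda(t)=m^{-1/2}\log(1+\beta t),\qquad\dot\Lambda(t)=\Lambda(t+1)-\Lambda(t).
\]

\begin{lemma}\label{lem:dynamics}
\begin{enumerate}[(a)]
\item We have $h_{ij}=h_{ij}(0)+u_{ij}+d_{ij}$, where the \emph{drift} is $d_{ij}=\frac\rho n\sum_k\nu_i\nu_kc_{ik}u_{kj}$. On every interval, $|\Delta d_{ij}|\le2\rho\Delta\bar u_j$. For a typical test point,
\begin{equation}\label{eq:test}
h_j(x):=\sigma_j\tilde y\ip{w_j}{x}=\frac\rho n\sum_k\nu_kc_ku_{kj}+O(1).
\end{equation}
\item In one step, each of $\tau_i,u_{ij},h_{ij},F_i,\Lambda$ changes by at most $1/2$.
\item On every interval, $|\Delta F_i-e_i|\le e_i/C+\frac{2\rho}m\sum_j\Delta\bar u_j$.
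\item Let $a\ge0$. If $F_i\ge\Lambda+a$, then $\lambda_i\le2e^{-a}\dot\Lambda$. If $F_i\le\Lambda-a$ and $\Lambda\ge a$, then $\lambda_i\ge e^a\dot\Lambda/2$.
\end{enumerate}
\end{lemma}

\paragraph{The activation.}
Let $\phi_0$ be $\kappa$-leaky and $1$-smooth. Theorem~\ref{thm:reversal} uses only the identity, with $\kappa=1$; the general case is needed for Corollary~\ref{cor:noleak}. Fix $K\ge1000\kappa^{-3}$, let $C$ be sufficiently large in terms of $K$ alone, and let $0<\gamma\le\eta^2\rho/C$. Choose
\begin{equation}\label{eq:parameters}
s=\frac\eta K,\qquad D=\log\frac{12}{s^2},\qquad\text{any }L\ge KD,\qquad R=\frac{K^2L}\rho .
\end{equation}
Define $\phi$ by $\phi(0)=0$ and
\begin{equation}\label{eq:activation}
\phi'(v)=\begin{cases}
s,&v\le-R-1\quad\text{(the tail)},\\
\gamma,&L\le v\le2L\quad\text{(the step)},\\
\phi_0'(v),&-R\le v\le L-1\ \text{ or }\ v\ge2L+1,
\end{cases}
\end{equation}
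with $\phi'$ interpolated linearly on the three remaining unit intervals. Since $\gamma\le s\le\kappa$, this activation is $\gamma$-leaky and $1$-smooth. Its slopes satisfy the following.
\begin{itemize}
\item A left pair has $\psi\ge\kappa$ if $-L/2\le h\le R$, has $\psi\ge s$ if $h\ge-L/2$, and has $\psi=s$ if $h\ge R+1$.
\item A right pair has $\psi\ge\kappa$ if $-L/2\le h\le0$ or $h\ge3L$, and has $\psi=\gamma$ if $L\le h\le2L$.
\end{itemize}

\begin{proposition}\label{prop:reversal}
Use the activation~\eqref{eq:activation}. Suppose that $|\cN_+|\ge\eta n/4$ and that one of the following holds:
\begin{enumerate}[(i)]
\item $\cN_-$ is empty;
\item $\kappa=1$, $|J_+|>|J_-|$ and $K\ge1000m$.
\end{enumerate}
Then $\tilde yf(x;\Wt t)\to-\infty$ for every typical test point.
\end{proposition}

It may help to see first where the threshold comes from. All margins will grow like $\Lambda$. A noisy sample whose right pairs are stuck on the step must gain its margin in the tail. Its coefficients then grow like $\Lambda/s$, against $\Lambda$ for a clean sample, and since $s\ll\eta$ the stuck samples dominate. Their clocks grow like $\Lambda/s^2$, so they push along the step at speed $\gamma/s^2\asymp\gamma/\eta^2$. The clean samples push back at speed of order $\rho$. The trap therefore holds when $\eta^2\rho\gg\gamma$.

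We now make this precise by induction. Let $\theta_i=R/2$ for $i\in\cN_-$, and $\theta_i=R/K$ for all other samples.

\begin{definition}
A time is \emph{regular} if the following hold at that time.
\begin{enumerate}[label=(R\arabic*)]
\item All pairs have $h_{ij}\ge-L/2$.
\item If $i\in\cN_+$, then its right pairs have $h_{ij}\le2L$.
\item If $\Lambda\le\theta_i$, then the left pairs of $i$ have $h_{ij}\le R$.
\item If $\Lambda>\theta_i$ and $i\notin\cN_+$, then the right pairs of $i$ have $h_{ij}\ge3L$.
\end{enumerate}
\end{definition}

So the samples in $\cN_+$ never cross the step, and every other sample crosses it before reaching the tail. In the next three lemmas we assume that times $0,\dots,T-1$ are regular, and all times and intervals lie in $[0,T]$. The first takes the place of the loss ratio bound of~\cite{FCB22}.

\begin{lemma}\label{lem:sync}
We have $|F_i-\Lambda|\le4D$ for all $i$. On every interval, with $Q=2\Delta\Lambda+9D$,
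\[
\Delta\Lambda/2-9D\ \le\ \Delta\tau_i\ \le\ 3Q/s^2 .
\]
The upper bound improves to $3Q/\kappa^2$ if $i\notin\cN_+$, or if $\Lambda\le R/K$ at the start of every step.
\end{lemma}

The second says that the drift is small for each individual neuron.

\begin{lemma}\label{lem:drift}
On every interval, $|\Delta d_{ij}|\le(\Delta\Lambda+L)/K$ for all $i,j$. For $k\in\cN_+$,
\[
\Delta u_{kj}\le\frac{\Delta\Lambda+L}K+\begin{cases}3L,&j\in J_+,\\2R+s\Delta\tau_k,&j\in J_-.\end{cases}
\]
\end{lemma}

The third says that the stuck samples acquire large coefficients in every negative neuron.

\begin{lemma}\label{lem:tail}
For $k\in\cN_+$ and $j\in J_-$, we have $\ s\,u_{kj}\ge(1-s)\Lambda-\big(\frac{|J_-|}m+\frac4K\big)R$.
\end{lemma}

These estimates are enough to close the induction.

\begin{lemma}\label{lem:regular}
Under the hypotheses of Proposition~\ref{prop:reversal}, every time is regular.
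\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:reversal}]
By Lemma~\ref{lem:regular}, the three preceding lemmas hold at all times. Clean samples have $u_{kj}\le\tau_k\le6\Lambda/\kappa^2+O(1)$. For $j\in J_-$, Lemma~\ref{lem:tail} gives
\[
\frac1n\sum_{k\in\cN_+}u_{kj}\ge\frac\eta4\cdot\frac\Lambda{2s}-O(1)=\frac{K\Lambda}8-O(1).
\]
Noisy samples contribute non-positive terms to~\eqref{eq:test}. So for a typical test point,
\begin{align*}
h_j(x)&\le9\kappa^{-2}\rho\Lambda+O(1)&&(j\in J_+),\\
h_j(x)&\le\big(9\kappa^{-2}-K/16\big)\rho\Lambda+O(1)\le-K\rho\Lambda/20+O(1)&&(j\in J_-).
\end{align*}
For $v\ge0$ we have $\kappa v-O(1)\le\phi(v)\le v$ and $\phi(-v)=-sv+O(1)$. Recall also that $\phi$ is increasing and $|J_-|\ge m/3$. If $\tilde y=1$, then
\[
\frac{\tilde yf(x;\Wt t)}{\sqrt m}=\frac1m\sum_{j\in J_+}\phi(h_j(x))-\frac1m\sum_{j\in J_-}\phi(-h_j(x))\le\rho\Lambda\Big(\frac9{\kappa^2}-\frac{\kappa K}{60}\Big)+O(1).
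\]
If $\tilde y=-1$, then
\[
\frac{\tilde yf(x;\Wt t)}{\sqrt m}=\frac1m\sum_{j\in J_-}\phi(h_j(x))-\frac1m\sum_{j\in J_+}\phi(-h_j(x))\le s\rho\Lambda\Big(\frac9{\kappa^2}-\frac K{60}\Big)+O(1).
\]
Both brackets are negative because $K\ge1000\kappa^{-3}$, and $\Lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reversal}]
Let $\phi_0$ be the identity and $L=KD$. For one-sided noise take $K=1000$, so that case (i) of Proposition~\ref{prop:reversal} applies. For symmetric noise take $K=1000m$. Since $m$ is odd, $|J_+|\ne|J_-|$. Negating $\mu$, all labels and all $\sigma_j$ changes neither the inputs, the trajectory nor the good run. We may therefore assume $|J_+|>|J_-|$, which is case (ii).

The loss tends to zero by Lemma~\ref{lem:loss}. A fresh test point is typical and has $y=\tilde y$ with probability at least $1-\eta-\zeta$. Every such point is misclassified at all large times, and Fatou's lemma gives the claim.
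\end{proof}

\section{Discussion}
A benign overfitting theorem that knows only the range $[\gamma,1]$ of the activation's slope and its smoothness can be pushed to $\eta^2\rho\asymp\gamma$ and no further. Going beyond this point, as the results for the ReLU do, requires information about the shape of the activation. Our activation is designed for the purpose, and we make no claim of failure for those used in practice. The reversal is also a late phenomenon: it is driven by the tail, which no training preactivation reaches until $\Lambda>R/K$, long after the data have been interpolated.

Three questions remain. From random initialization, our two bounds on $\rho$ differ by a factor of order $\eta^{-2}$, and we do not know whether differences between neurons of the same sign can cause an earlier failure. Under symmetric noise, the example relies on the imbalance between $J_+$ and $J_-$, which is why its constants depend on the width. Finally, Theorem~\ref{thm:converse} assumes a wide network and (A3), and it does not recover the minimax exponent $n\|\mu\|^4/p$. We do not know whether that exponent persists all the way to the threshold.

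\appendix

\section{Omitted Proofs from Section~\ref{sec:proof}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:good}}
The vectors $z_i'=\tilde y_iz_i$ are independent standard Gaussians, and $y_iy_k\ip{x_i}{x_k}=\nu_i\nu_k\ip{\mu+z_i'}{\mu+z_k'}$. Both $\|\mu\|^2$ and $\log(n/\delta)$ are at most $p$. By Bernstein's inequality, the Gaussian tail bound and a union bound, with probability at least $1-\delta/3$ all of the numbers $|\ip{z_i'}{z_k'}-p\mathbf 1\{i=k\}|$ and $|\ip\mu{z_i'}|$ are at most an absolute constant times $\sqrt{p\log(n/\delta)}$. By (A3) this is at most $\|\mu\|^2/6$, which gives E.1.

On the same event, a test point satisfies
\[
\nu_k\tilde yy_k\ip x{x_k}=\|\mu\|^2+\ip\mu{z_k'}+\ip{\tilde yz}{\tilde y_kx_k}.
\]
The last term is a centered Gaussian of variance at most $2p$. It exceeds $\|\mu\|^2/3$ in absolute value for some $k$ with probability at most $2n\exp(-\|\mu\|^4/(36p))\le\zeta$. This gives E.4.

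Chernoff bounds and (A1) give E.2 with probability at least $1-\delta/3$. By Hoeffding's inequality, the first part of E.3 fails with probability at most $2e^{-m/18}\le\delta$. Finally, $\|\Wt0\|_F\le2\omega\sqrt{mp}\le2\alpha$ except with probability $e^{-mp/2}\le\delta/3$. Since $2\alpha\sqrt{2p}\le1$, the second part of E.3 follows.\qed

\subsection{Proof of Lemma~\ref{lem:loss}}
The gradient of $W\mapsto f(x_i;W)$ has norm at most $\|x_i\|$ and is $H\|x_i\|^2/\sqrt m$-Lipschitz. Hence $\nabla\Lhat$ is $2p(1+H/\sqrt m)$-Lipschitz, and by (A5) each step decreases $\Lhat$ by at least $\frac\alpha2\|\nabla\Lhat\|_F^2$.

Let $\ell_i$ be the loss of sample $i$, and let $g_i=1/(1+e^{\sqrt mF_i})=1-e^{-\ell_i}$. By E.1, the Gram matrix of the vectors $y_ix_i$ has smallest eigenvalue at least $p(1-3\rho/2)\ge p/2$. Therefore
\[
\|\nabla\Lhat\|_F^2=\frac1{mn^2}\sum_j\Big\|\sum_ig_i\psi_{ij}y_ix_i\Big\|^2\ge\frac{\gamma^2p}{2n^2}\sum_ig_i^2 .
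\]
Since $\ell_i\le n\Lhat(\Wt0)$ at all times, $g_i/\ell_i$ is bounded below uniformly in time. So there is $c>0$, independent of $t$, with $\Lhat(\Wt{t+1})\le\Lhat(\Wt t)-c\Lhat(\Wt t)^2$. Thus $1/\Lhat$ grows by at least $c$ in each step.\qed

\subsection{Proof of Lemma~\ref{lem:dynamics}}
(a) Summing the updates gives $\sigma_jw_j^{(t)}=\sigma_jw_j^{(0)}+\frac1p\sum_ku_{kj}(t)y_kx_k$. Take the inner product with $y_ix_i$ or with $\tilde yx$. The bound on $\Delta d_{ij}$ holds because every $u_{kj}$ is non-decreasing.

(b) Both $\lambda_i$ and $\dot\Lambda$ are at most $\beta\le1/C$. Now use (a) and the fact that $\Phi_{ij}$ is $1$-Lipschitz.

(c) In a single step, $h_{ij}$ changes by $\lambda_i\psi_{ij}+\Delta d_{ij}$. So the change in $\Phi_{ij}(h_{ij})$ differs from $\lambda_i\psi_{ij}^2$ by at most $H\lambda_i^2\psi_{ij}^2+2\rho\Delta\bar u_j$. By (A5), $H\lambda_i\le1/C$. Average over $j$ and sum over the steps.

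(d) Let $b=\beta m^{-1/2}e^{-\sqrt m\Lambda}$. Since $v/2\le\log(1+v)\le v$ on $[0,1]$, we have $b/2\le\dot\Lambda\le b$. Also $\lambda_i=be^{\sqrt m\Lambda}/(1+e^{\sqrt mF_i})$. In the first case this is at most $be^{-a}$. In the second, the denominator is at most $2e^{\sqrt m(\Lambda-a)}$, so $\lambda_i\ge be^a/2$.\qed

\subsection{Proof of Lemma~\ref{lem:sync}}
Each sample has at least $m/3$ left pairs and at least $m/3$ right pairs. So at a regular time,
\begin{equation}\label{eq:xi}
\xi_i\ge s^2/3\ \text{ for all }i,\qquad\xi_i\ge\kappa^2/3\ \text{ if }i\notin\cN_+\text{ or }\Lambda\le R/K .
\end{equation}
Fix an interval and let $e_*=\max_ie_i$. Since $\frac1m\sum_j\psi_{kj}\le\sqrt{\xi_k}=\xi_k/\sqrt{\xi_k}$, it follows from~\eqref{eq:xi} and E.2 that
\[
\frac1m\sum_j\Delta\bar u_j\le\sqrt3\Big(\frac1\kappa+\frac{2\eta}s\Big)e_*\le6Ke_* .
\]
By Lemma~\ref{lem:dynamics}(c), $|\Delta F_i-e_i|\le(1/C+12K\rho)e_*\le e_*/100$ for all $i$. Let $S$ be the maximum of $|F_i-\Lambda|$ over all $i$ and all times in $[0,T]$. The sample attaining $e_*$ shows that $0.99e_*\le\Delta\Lambda+2S$. Hence, on every interval,
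\begin{equation}\label{eq:energy}
|\Delta F_i-e_i|\le(\Delta\Lambda+2S)/99 .
\end{equation}

Suppose that $F_i-\Lambda>D$ at time $t'$. Let $[t,t']$ be the longest interval ending at $t'$ on which this holds. Since $|F_i(0)|\le1<D$, we have $t\ge1$, and so $F_i-\Lambda\le D+1$ at time $t$. Lemma~\ref{lem:dynamics}(d) gives $e_i\le\Delta\Lambda/2$ on this interval. By~\eqref{eq:energy}, $F_i-\Lambda\le D+1+2S/99$ at time $t'$.

Suppose instead that $F_i-\Lambda<-D$ at time $t'$, and define $[t,t']$ in the same way. At time $t$ we have $F_i-\Lambda\ge-D-1$. Each step that starts with $\Lambda\ge D$ has $\lambda_i\xi_i\ge e^Ds^2\dot\Lambda/6=2\dot\Lambda$. The other steps increase $\Lambda$ by at most $D+1$ in total. Thus $e_i\ge2(\Delta\Lambda-D-1)$, and~\eqref{eq:energy} gives $F_i-\Lambda\ge-3D-3-2S/99$ at time $t'$.

We conclude that $S\le3D+3+2S/99$, so $S\le4D$ because $D\ge4$. Now~\eqref{eq:energy} yields $\Delta\Lambda/2-9D\le e_i\le Q$. The bounds on $\Delta\tau_i$ follow from $\xi_i\le1$ and~\eqref{eq:xi}.\qed

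\subsection{Proof of Lemma~\ref{lem:drift}}
Fix an interval $[t,t']$ with $t<t'$, and let $k\in\cN_+$. If $j\in J_+$, then $h_{kj}(t)\ge-L/2$ and $h_{kj}(t')\le2L+1$. Hence
\[
\Delta u_{kj}=\Delta h_{kj}-\Delta d_{kj}\le3L+2\rho\Delta\bar u_j .
\]
If $j\in J_-$, let $t''$ be the last time in the interval at which $h_{kj}\le R+1$. Between $t$ and $t''$, the same identity shows that $u_{kj}$ grows by at most $R+1+L/2+2\rho\Delta\bar u_j$. The next step adds at most $1$, and all later steps have $\psi_{kj}=s$. So
\[
\Delta u_{kj}\le2R+s\Delta\tau_k+2\rho\Delta\bar u_j ,
\]
and this also holds if there is no such $t''$.

It remains to show that $2\rho\Delta\bar u_j\le(\Delta\Lambda+L)/K$. For samples outside $\cN_+$ we use $\Delta u_{ij}\le\Delta\tau_i$. By Lemma~\ref{lem:sync} and the two bounds above,
\[
\Delta\bar u_j\le\frac{3Q}{\kappa^2}+2\eta\Big(2R+\frac{3Q}s+2\rho\Delta\bar u_j\Big)\le7KQ+4\eta R+\frac12\Delta\bar u_j .
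\]
Therefore $2\rho\Delta\bar u_j\le28K\rho Q+16\eta K^2L$. Since $Q\le2(\Delta\Lambda+L)$ and $\rho,\eta\le1/C$, this is at most $(\Delta\Lambda+L)/K$.\qed

\subsection{Proof of Lemma~\ref{lem:tail}}
Each right pair of $k$ has $\Phi_{kj}(h_{kj})\le2L+1$. By Lemma~\ref{lem:drift}, each left pair has
\[
h_{kj}\le1+2R+s\tau_k+2(\Lambda+L)/K\le s\tau_k+3R+\Lambda .
\]
For left pairs, $\Phi_{kj}(v)\le R+1+sv$ when $v\ge0$. With Lemma~\ref{lem:sync}, this gives
\[
\Lambda-4D\le F_k\le2L+1+\frac{|J_-|}m(R+1)+s(s\tau_k+3R+\Lambda).
\]
Since $2L+2+4D\le R/K$ and $s\le1/K$, we obtain $s^2\tau_k\ge(1-s)\Lambda-(|J_-|/m+4/K)R$. Finally, $u_{kj}\ge s\tau_k$ for $j\in J_-$, because left pairs have $\psi\ge s$ at regular times.\qed

\subsection{Proof of Lemma~\ref{lem:regular}}
Time $0$ is regular by E.3. Assume that times $0,\dots,T-1$ are regular. We begin with two observations about intervals in $[0,T]$.

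First, if a pair has $\psi_{ij}\ge\kappa$ at every step of an interval, then by Lemmas~\ref{lem:sync} and~\ref{lem:drift},
\begin{equation}\label{eq:noretreat}
\Delta h_{ij}\ge\kappa(\Delta\Lambda/2-9D)-(\Delta\Lambda+L)/K\ge-10L/K\ge-L/100 .
\end{equation}
Second, for every neuron $j$,
\begin{equation}\label{eq:cleanmass}
\frac1n\sum_{k\in\cC}\Delta u_{kj}\ge\frac\kappa3\big(\Delta\Lambda/2-18D\big).
\end{equation}
To see this, split the interval at the first time when $\Lambda>R/K$. On the first part, the clean samples that form left pairs with $j$ have $\psi_{kj}\ge\kappa$, by (R1) and (R3). On the second part, those that form right pairs with $j$ have $\psi_{kj}\ge\kappa$, by (R4). Each group has at least $n/3$ members, and Lemma~\ref{lem:sync} applies to each part.

We now check the four conditions at time $T$.

\paragraph{Condition (R1).}
Suppose that $h_{ij}(T)<-L/2$, and let $t$ be the last earlier time with $h_{ij}\ge-1$. Then $h_{ij}\in[-L/2,0]$ at times $t,\dots,T-1$. By~\eqref{eq:noretreat}, $h_{ij}(T)\ge-1-L/100$, which is a contradiction.

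\paragraph{Condition (R2).}
Suppose that $i\in\cN_+$, $j\in J_+$ and $h_{ij}(T)>2L$. Let $[t,T]$ be the longest interval ending at $T$ on which $h_{ij}\ge L$. Then $\Delta h_{ij}>L-1$, and every step has $\psi_{ij}=\gamma$. Using $\gamma\le\eta^2\rho/C$,
\[
\Delta u_{ij}\le\frac{3\gamma Q}{s^2}\le\frac{6K^2\rho}C(\Delta\Lambda+L).
\]
Every noisy sample $k$ has $\Delta u_{kj}\le K(\Delta\Lambda+L)$, by Lemma~\ref{lem:drift} if $k\in\cN_+$ and by Lemma~\ref{lem:sync} if $k\in\cN_-$. Since $\nu_i=-1$, the clean samples enter $d_{ij}$ with a negative sign. So~\eqref{eq:cleanmass} gives
\[
\Delta h_{ij}\le\rho\Big(\frac{6K^2}C+3\eta K\Big)(\Delta\Lambda+L)-\frac{\rho\kappa}{12}\Delta\Lambda+3\rho D .
\]
For large $C$, the coefficient of $\Delta\Lambda$ is negative and the remaining terms sum to at most $L/2$. This is a contradiction.

\paragraph{Condition (R3).}
If $\Lambda(T)\le R/K$, then $Q\le3R/K$ on $[0,T]$. By Lemmas~\ref{lem:sync} and~\ref{lem:drift}, every pair then has
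\[
h_{ij}(T)\le1+\frac{9R}{K\kappa^2}+\frac RK\le R .
\]
The remaining case is $i\in\cN_-$ with $\Lambda(T)\le R/2$, which arises only under hypothesis (ii). The left pairs of $i$ are those with $j\in J_+$. They have had $\psi_{ij}=1$ at every step, so $u_{ij}=\tau_i$, and $|h_{ij}(T)-\tau_i(T)|\le R/K$ by Lemma~\ref{lem:drift}. If one of these $h_{ij}(T)$ exceeded $R$, then all of them would exceed $R-2R/K$. Now $\Phi_{ij}(v)=v$ on $[0,R]$, and (R1) holds at time $T$. We would therefore have
\[
F_i(T)\ge\Big(\frac12+\frac1{2m}\Big)\Big(R-\frac{2R}K\Big)-\frac L2>\frac R2+4D ,
\]
where the last inequality uses $K\ge1000m$. This contradicts Lemma~\ref{lem:sync}.

\paragraph{Condition (R4).}
Let $(i,j)$ be a right pair with $i\notin\cN_+$ and $\Lambda(T)>\theta_i$. Let $t\le T$ be the first time at which $\Lambda>\theta_i$. Every step of $[t,T]$ has $\psi_{ij}\ge\kappa$. By~\eqref{eq:noretreat}, it is enough to show that $h_{ij}(t)\ge4L$.

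Suppose that $i$ is clean. On $[0,t]$ we have $Q\le3R/K$, so Lemma~\ref{lem:sync} gives $u_{kj}(t)\le R$ for every $k$. By~\eqref{eq:cleanmass} and $\rho R=K^2L$,
\[
h_{ij}(t)\ge-1+d_{ij}(t)\ge-1+\frac{\rho\kappa}6\Big(\frac R{2K}-18D\Big)-3\rho\eta R\ge\frac{\kappa KL}{12}-1-3D-3\eta K^2L\ge4L .
\]

Suppose that $i\in\cN_-$. Then hypothesis (ii) holds, $j\in J_-$, and $R/2<\Lambda(t)\le R/2+1$. Clean samples have $u_{kj}(t)\le3Q\le4R$. Since $|J_-|/m\le\frac12-\frac1{2m}$, Lemma~\ref{lem:tail} gives, for $k\in\cN_+$,
\[
u_{kj}(t)\ge\frac Rs\Big(\frac1{2m}-\frac5K\Big)\ge\frac{KR}{3m\eta}.
\]
These samples enter $d_{ij}$ with a positive sign, and there are at least $\eta n/4$ of them. Hence
\[
h_{ij}(t)\ge-1+\rho R\Big(\frac K{24m}-6\Big)\ge4L .
\]
This completes the induction.\qed

\section{The Converse, Proof of Theorem~\ref{thm:converse}}\label{app:converse}
We work on a good run with $\big||J_+|-|J_-|\big|\le\gamma m$. By Hoeffding's inequality, the extra condition fails with probability at most $2e^{-\gamma^2m/2}\le\delta$. Lemmas~\ref{lem:loss} and~\ref{lem:dynamics} apply to $\phi$. In particular the loss tends to zero, $\lambda_i=O(1/t)$, and $F_i\ge\Lambda-O(1)$.

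Let $V=\max_j\bar u_j$, which is non-decreasing in time, and let $r=\sqrt{\rho/\gamma}$. In both cases of the theorem, $\eta r\le C^{-1/2}$. By Lemma~\ref{lem:dynamics}(a), the average of the $F_i$ is at most $1+V+2\rho V$. Hence
\begin{equation}\label{eq:V}
\Lambda\le2V+O(1),\qquad\text{and so }V\to\infty .
\end{equation}

\paragraph{Step 1: comparing clocks.}
Let $\Psi_{ij}(h)=\int_0^hdv/\Phi_{ij}'(v)$. Its derivative is Lipschitz and lies in $[1,1/\gamma]$. In a single step, the change in $\Psi_{ij}(h_{ij})$ therefore differs from $\lambda_i$ by at most $O(\lambda_i^2)+2\rho\Delta\bar u_j/\gamma$. Since $\sum_t\lambda_i^2<\infty$, there is a constant $B$, independent of time, such that
\begin{equation}\label{eq:clock}
|\Psi_{ij}(h_{ij})-\tau_i|\le E:=2r^2V+B .
\end{equation}
Let $i$ and $k$ have the same observed label, so that $\Phi_{ij}=\Phi_{kj}$ and $\Psi_{ij}=\Psi_{kj}$ for all $j$. If $\tau_k-\tau_i>2E$, then $h_{kj}>h_{ij}$ for all $j$. In that case $F_k>F_i$ and $\lambda_k<\lambda_i$, so $\tau_k-\tau_i$ decreases. As $E$ is non-decreasing, induction gives $\tau_k-\tau_i\le2E+1$ at all times. By~\eqref{eq:clock},
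\begin{equation}\label{eq:Psi}
\Psi_{kj}(h_{kj})-\Psi_{kj}(h_{ij})\le4E+1=8r^2V+O(1).
\end{equation}

\paragraph{Step 2: comparing preactivations.}
We claim that for all such $i,k$, all $j$ and all large $t$,
\begin{equation}\label{eq:gap}
h_{kj}-h_{ij}\le11rV .
\end{equation}
In case (b), this follows from~\eqref{eq:Psi}, since $\Psi_{kj}'\ge1$ and $r\le1$.

Consider case (a). Let $t_0\le t$ be the last time at which $F_k\le\Lambda$; it exists because both vanish at time $0$. At later times $\lambda_k\le2\dot\Lambda$, by Lemma~\ref{lem:dynamics}(d). On $[t_0,t]$ we have $\Delta F_k\le\Delta\tau_k+2\rho V$. Together with~\eqref{eq:V}, this shows that at time $t$,
\[
F_k\le2\Lambda+2\rho V+1\le(4+2\rho)V+O(1).
\]
Since $\Wt0=0$, neurons of the same sign are equal at all times, and every pair has $\Phi(h)\ge-2\rho V$. Each sign accounts for at least a third of the neurons, so
\[
\Phi_{kj}(h_{kj})-\Phi_{kj}(h_{ij})\le\Phi_{kj}(h_{kj})+2\rho V\le3(F_k+2\rho V)\le13V+O(1).
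\]
If $h_{kj}>h_{ij}$, then the Cauchy--Schwarz inequality and~\eqref{eq:Psi} give
\[
(h_{kj}-h_{ij})^2\le\int_{h_{ij}}^{h_{kj}}\frac{dv}{\Phi_{kj}'(v)}\int_{h_{ij}}^{h_{kj}}\Phi_{kj}'(v)\,dv\le\big(8r^2V+O(1)\big)\big(13V+O(1)\big).
\]
This proves~\eqref{eq:gap}.

\paragraph{Step 3: the noisy samples have little weight.}
By~\eqref{eq:gap} and $\rho\le r$, we have $u_{kj}\le u_{ij}+11rV+4\rho V+2\le u_{ij}+16rV$ for large $t$. Take $k\in\cN$ and average over the at least $n/3$ clean samples $i$ with the same label. This gives $u_{kj}\le(3+16r)V$, and hence
\[
\frac1n\sum_{k\in\cN}u_{kj}\le2\eta(3+16r)V\le V/1000 .
\]
So for a typical test point and large $t$, equation~\eqref{eq:test} gives
\begin{equation}\label{eq:testlower}
h_j(x)\ge\rho\Big(\frac{\bar u_j}2-\frac2n\sum_{k\in\cN}u_{kj}\Big)-O(1)\ge\rho\Big(\frac{\bar u_j}2-\frac V{100}\Big).
\end{equation}

\paragraph{Step 4: pairing the neurons.}
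Let $j_*$ attain the maximum in $V$. For large $t$, every neuron $j$ with the sign of $j_*$ has $\bar u_j\ge V/2$. In case (a) this holds because these neurons are equal. In case (b),~\eqref{eq:clock} gives $|h_{ij}-h_{ij_*}|\le2E$ for every $i$, so
\[
|u_{ij}-u_{ij_*}|\le2E+4\rho V+2\le8r^2V+O(1)\le V/2 .
\]
Match as many neurons as possible into pairs $(j,j')$ with $\sigma_j=\tilde y$ and $\sigma_{j'}=-\tilde y$. There are at least $m/3$ pairs, and at most $\gamma m$ neurons are left over. Each pair contains a neuron with the sign of $j_*$, so $h_j(x)+h_{j'}(x)\ge\rho V/5$ by~\eqref{eq:testlower}. Its contribution to $\sqrt m\,\tilde yf(x;\Wt t)$ is therefore
\[
\phi(h_j(x))-\phi(-h_{j'}(x))\ge\gamma\rho V/5 .
\]
An unmatched neuron contributes at least $-\rho V/100$. The total is at least $\gamma m\rho V(\frac1{15}-\frac1{100})>0$. So every typical test point receives its clean label at all large times, and the theorem follows from E.4 and Fatou's lemma.\qed

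\section{Activations without a Leak, Proof of Corollary~\ref{cor:noleak}}\label{app:noleak}
We apply the construction repeatedly, at larger and larger scales. Let $\phi_4$ be the identity and $B_4=1$. Let $k\ge5$, and suppose that we have a radius $B_{k-1}$ and a $1$-smooth activation $\phi_{k-1}$ that is $\kappa$-leaky for some $\kappa>0$.

Take $K=1000\kappa^{-3}$, and take $C\ge k$ large enough for Proposition~\ref{prop:reversal}. Set $\eta=\rho=1/C$, $\gamma=C^{-4}$ and $\delta=1/k$. Choose $n$ and $m$ satisfying (A1). Then choose $p$ so large that $\|\mu\|^2=\rho p/n$ satisfies (A3), and choose $\alpha,\omega>0$ satisfying (A5) and (A6). With one-sided noise, this is the $k$th problem. Let $\phi_k$ be the activation~\eqref{eq:activation} built from $\phi_{k-1}$, with $L\ge B_{k-1}+1$. It agrees with $\phi_{k-1}$ on $[-B_{k-1},B_{k-1}]$.

Train with $\phi_k$ on the $k$th problem. By Lemma~\ref{lem:loss} and Proposition~\ref{prop:reversal}, with probability at least $1-2/k$ the loss tends to zero and $\liminf_t\err(\Wt t)\ge1-\eta-\zeta>1-2/k$. So there is a deterministic $T\ge n^2/\alpha$ such that, with probability at least $1-3/k$, we have $\Lhat(\Wt T)\le1/(4n)$ and $\err(\Wt T)\ge1-2/k$. Now choose $B_k\ge B_{k-1}+1$ so large that, with probability at least $1-1/k$, both of the following hold:
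\begin{itemize}
\item all training preactivations up to time $T$ lie in $[-B_k,B_k]$;
\item with conditional probability at least $1-1/k$, so do all preactivations of a fresh test point at time $T$.
\end{itemize}

The functions $\phi_k$ converge to a function $\phi$ that equals $\phi_k$ on $[-B_k,B_k]$ for every $k$. Hence $\phi(0)=0$, $0<\phi'\le1$, and $\phi'$ is $1$-Lipschitz. On the two events above, replacing $\phi_k$ by $\phi$ in the $k$th problem leaves the trajectory and the training loss unchanged up to time $T$, and changes the test error at time $T$ by at most $1/k$.\qed

\end{document}
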